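# CODED DIFFUSION: A LINEARLY GROWING COOPERATION GAIN FOR EVERY LEARNER ON TIME-VARYING DIRECTED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $N$ learners that sample a common distribution and minimize a smooth, strongly convex risk over $\mathbb R^M$. They broadcast over unknown directed links that may change at every iteration. The links are independent of the data and of the learners' random choices, and are strongly connected over windows of bounded length. We give a strategy whose excess-risk is $O(1/(i\min\{i,N\}))$ at every node and every iteration $i$, for fixed problem constants. No strategy has a better worst-case order. Messages hold $O((M+\min\{i,N\})\log N)$ numbers of logarithmic bit length. With $O(M\log N)$ numbers, the gain over non-cooperation is still of order at least $\min\{N,i,\sqrt{Mi}\}$. The main tool is a network code under which every node decodes, in expectation, a constant fraction of its own max-flow, on any such sequence of graphs, connected or not. The code costs a factor $\log N$ in message length, and we prove that this factor is necessary for such a guarantee.

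***Index Terms*—** diffusion adaptation, excess-risk, time-varying networks, network coding, partial decoding.

## 1. INTRODUCTION

Suppose that each of $N$ learners receives one sample $\boldsymbol x_{k,i}$ per iteration from the same distribution. All of them seek the minimizer $w^o$ of the risk $J(w)=\mathbb E\,Q(w,\boldsymbol x)$. The performance of node $k$ is measured by

$$\mathrm{ER}_k(i)\triangleq\mathbb E\{J(\boldsymbol w_{k,i})-J(w^o)\}\qquad\text{[excess-risk]}\tag{1}$$

An isolated learner has excess-risk of order $1/i$. We speak of a *cooperation gain* $g$ when the order is $1/(gi)$.

Towfic, Chen and Sayed [1, 2] asked whether every node of an ad-hoc network can learn as fast as a fusion center. For a fixed network, and as $i\to\infty$, they showed that diffusion has gain $1/\|r\|^2$, where $r$ is the Perron vector of the combination matrix. The gain is $N$ for doubly stochastic weights.

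In a large network this limit may be remote. After $i$ iterations, a node on a path has heard from about $\min\{i,N\}$ others, so no strategy can guarantee a larger gain. Diffusion with equal weights gains only order $\sqrt i$ on a long ring [3]. On fixed graphs one can do better with momentum or spanning trees [4–6], and acceleration survives slow changes of topology [7]. We ask whether *every node can have a gain of order $\min\{i,N\}$ at every time, when the links are directed, unacknowledged and arbitrarily changing.*

Existing guarantees in this setting concern averages over the whole network. Doubly stochastic averaging on changing undirected graphs takes order $N^2$ rounds [8]. Push-sum needs out-degrees and has worst-case bounds exponential in $N$ [9]. Push-pull can lose the $N$-fold gain altogether [10]. The method of Liang, Song and Yuan [11] needs no out-degrees and sends $M+N$ numbers, but its worst-case bound is also exponential in $N$. In the dynamic network model of [12], random linear network coding [13] delivers all $N$ items in $O(N)$ rounds (Haeupler and Karger [14]). That is the closest earlier result, and it promises nothing before order $N$ rounds.

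The regime $i\ll N$ has a difficulty of its own. A sender may receive no feedback at all, so it cannot correct the weight that others give to its data. A receiver of coded packets may have far more unknowns than equations, and then it may decode nothing. What helps is the common distribution assumed in [1]: a learner needs *many* independent estimates, but it does not matter *whose* they are.

We answer the question affirmatively, through the following results.

- Every node can decode an expected constant fraction of the items that an omniscient router, serving that node alone, could deliver to it (Theorem 1).
- Using this code for the aggregation step gives a gain of order $\min\{i,N\}$, with a header of $O(\min\{i,N\})$ numbers on each of $O(\log N)$ packets per message (Theorem 2). This gain is optimal in the worst case (Theorem 3).
- The $\log N$ overhead in Theorem 1 cannot be avoided by any protocol (Theorem 4).

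Several ingredients are known. Rank equals max-flow for random linear codes [13], and flows in time-expanded graphs were used for dynamic networks in [15]. Growth codes [16] and pliable index coding [17] use sparse combinations so that receivers decode *some* items. The identity in Lemma 4 is the erasure-channel area theorem [18]. Headers were compressed by parity-check matrices in [19], and mini-batches hide communication delay in [20]. To our knowledge, the simultaneous max-flow guarantee, its converse and the resulting learning curve are new.

## 2. DISTRIBUTED FORMULATION AND ALGORITHM

The nodes have labels $1,\dots,N$, with $N\ge2$. Each iteration contains one round of communication, in which every node broadcasts one message. A directed graph determines who hears whom, and a sender does not know who hears it. The sequence of graphs is arbitrary but fixed in advance. Equivalently, it may be random but independent of the samples and of the nodes' coins.

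**Assumption 1.** *The risk satisfies $\lambda_{\min}I\le\nabla^2J(w)\le\lambda_{\max}I$ with $\lambda_{\min}>0$, and $\|w^o\|\le R$.* ■

**Assumption 2.** *The samples are i.i.d. over nodes and time. For every $w$, the vector $\nabla Q(w,\boldsymbol x)$ has mean $\nabla J(w)$, and*

$$\mathbb E\|\nabla Q(w,\boldsymbol x)-\nabla J(w)\|^2\le\alpha\|w^o-w\|^2+\sigma^2.\tag{2}$$

■

**Assumption 3.** *The union of the graphs of any $B$ consecutive rounds is strongly connected.* ■

The nodes know $N$ and the constants in these assumptions. They need no shared randomness. We write

$$\kappa\triangleq\frac{\lambda_{\max}}{\lambda_{\min}}+\frac{\alpha}{\lambda_{\min}^2},\qquad\mu\triangleq\frac1{\kappa\lambda_{\min}}.\tag{3}$$

We first describe the code. Each node $\ell$ holds a *token* $u_\ell$ of $\nu$ bits.

---

**Algorithm 1 (Coded Delivery)**

The parameters are positive integers $P,h,\tau$ and a number $\delta\in(0,1/5]$. Let $K=\lceil\log_28N\rceil$. Let $\mathbb F$ be the field whose size $q$ is the least power of two with $q\ge4PKN(\tau+h)/\delta$. Fix distinct $z_1,\dots,z_N\in\mathbb F$ and put $v_\ell=(1,z_\ell,\dots,z_\ell^h)$. Tokens are viewed as vectors over $\mathbb F$.

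Run $P$ independent passes of $\tau$ rounds. Each pass has $K$ parallel channels.

1. For each channel $j=1,\dots,K$, node $\ell$ draws a uniform $\gamma_\ell\in\mathbb F$ and joins the channel with probability $\rho_j=2^{-j}/P$, all independently. Its initial packet is $\gamma_\ell(v_\ell,u_\ell)$ if it joins, and zero otherwise. The first part of a packet is its *header* and the second its *payload*.
2. In each round, a node broadcasts on each channel a linear combination of its initial packet and all packets heard there earlier in the pass. The coefficients are fresh and uniform in $\mathbb F$, and are the same on all channels.
3. At the end of the pass, a node skips any channel whose headers span $\mathbb F^{h+1}$. On the other channels, whenever a combination of its headers equals some $v_\ell$, it outputs the label $\ell$ and the same combination of the payloads.

---

The learning strategy alternates adaptation and aggregation, as in [1]. Below, $\Pi_a$ is the projection onto the ball of radius $a$ about the origin.

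---

**Algorithm 2 (Coded Diffusion)**

Fix a header budget $H\in\{1,\dots,N\}$ and let $L=\lceil60\kappa\rceil$. Every node starts from $\boldsymbol w_k=0$. Epoch $m=0,1,\dots$ consists of $L$ phases of $2T$ iterations, where $T=2^m$. In this epoch set

$$y=\min\{N,\ T/B,\ \sqrt{HT/B}\},\quad\delta=\frac{32^{-m}}{8L},\quad\varepsilon=\frac{R\delta}2,\quad U=\frac{5R^2+\mu^2\sigma^2}{2\varepsilon}.$$

If $y\ge1$, set $h=\min\{H,\lfloor y\rfloor\}$, $P=\lfloor y/h\rfloor$, $g=Ph$ and $\tau=Bg$. If $y<1$, set $g=1$ and send nothing.

In the first half of a phase, node $k$ uses its $T$ new samples to form

$$\boldsymbol\psi_k=\boldsymbol w_k-\frac\mu T\sum_{\boldsymbol x}\nabla Q(\boldsymbol w_k,\boldsymbol x)\qquad\text{[adaptation]}\tag{4}$$

Its token $\hat{\boldsymbol\psi}_k$ is $\Pi_U\boldsymbol\psi_k$ rounded to a grid of spacing $\varepsilon/\sqrt M$. In the second half, the nodes run Algorithm 1. Let $\mathcal D_k$ consist of $k$ and the labels that $k$ outputs. Then

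$$\boldsymbol w_k\leftarrow\Pi_R\Big[\boldsymbol w_k+\frac1{\max\{|\mathcal D_k|,g\}}\sum_{\ell\in\mathcal D_k}(\hat{\boldsymbol\psi}_\ell-\boldsymbol w_k)\Big]\qquad\text{[aggregation]}\tag{5}$$

The reported estimate $\boldsymbol w_{k,i}$ is the value of $\boldsymbol w_k$ after the last completed epoch, or $0$ if there is none.

---

Algorithm 1 fits in half a phase. If $h=\lfloor y\rfloor$, then $P=1$ and $P\tau\le By\le T$. Otherwise $h=H$ and $P\tau=Bg^2/H\le T$.

## 3. PARTIAL DECODING AT THE MAX-FLOW RATE

Consider a window of $\tau$ rounds. Form an acyclic graph with a *source* vertex for each node $\ell$ and a *transmission* vertex $(\ell,s)$ for each node and round. Source $\ell$ has an arc to every $(\ell,s)$. Transmission $(\ell',s')$ has an arc to $(\ell,s)$ if $s'<s$ and $\ell$ hears $\ell'$ in round $s'$. The *terminals* of node $k$ are its own source and the transmissions that it hears. Define

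$$\phi_k\triangleq\text{the largest number of vertex-disjoint paths from sources to terminals of }k.\tag{6}$$

This is the largest number of distinct tokens that forwarding can leave at $k$, when each node broadcasts one token per round and the scheduler knows all the graphs and serves only $k$.

**Theorem 1** (Partial decoding)**.** *Fix any sequence of graphs, not necessarily connected. Let $g=Ph$, and let $\phi_{k,p}$ be the value of (6) in pass $p$. Algorithm 1 uses messages of $O((\nu+h\log q)\log N)$ bits. For each node $k$ there is a random set $D_k$, determined by the graphs and the coins alone, such that:*

*(a) with probability at least $1-\delta$, node $k$ outputs exactly the pairs $(\ell,u_\ell)$ with $\ell\in D_k$;*

*(b) its size satisfies*

$$\mathbb E\min\{|D_k|,g\}\ \ge\ \frac1{20P}\sum_{p=1}^P\min\{\phi_{k,p},g\}.\tag{7}$$

In particular, one pass with $h=N$ gives $\mathbb E|D_k|\ge\phi_k/20$ for all nodes at once. Before the proof, we record what connectivity implies.

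**Lemma 1.** *Under Assumption 3, $\phi_k\ge\min\{N,1+\lfloor\tau/B\rfloor\}$.*

*Proof.* By Menger's theorem it suffices to bound a set $\mathcal C$ that meets every path from a source to a terminal. Suppose $\mathcal C$ contains $c_0$ sources and $c_1$ transmissions.

Let $X_s$ consist of $k$ and of every node $\ell$ for which some $(\ell,s')$ with $s'>s$ starts a path to a terminal that avoids $\mathcal C$. Then $X_\tau=\{k\}$ and $X_s\subseteq X_{s-1}$. If round $s$ has no transmission in $\mathcal C$, then every node heard in that round by a member of $X_s$ belongs to $X_{s-1}$.

Going backward in time, each block of $B$ such rounds therefore adds a node, until all nodes are included. There are at least $\lfloor\tau/B\rfloor-c_1$ disjoint blocks of this kind. The source of every node in $X_0$ must lie in $\mathcal C$. Hence $c_0\ge\min\{N,1+\lfloor\tau/B\rfloor-c_1\}$, and the claim follows. ■

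Now fix a node $k$ and a pass. The packet at each terminal is a linear combination of the $N$ initial packets. Let these coefficient vectors be the rows of a matrix $G$. It is the same for all channels, and it is independent of the memberships and of the multipliers $\gamma_\ell$.

**Lemma 2.** *With probability at least $1-N\tau/q$, $\operatorname{rank}G\ge\phi_k$.*

*Proof.* Take $\phi_k$ disjoint paths and the minor of $G$ indexed by their terminals and sources. It is a polynomial of degree at most $N\tau$ in the coefficients of step 2. Setting the coefficients to one along the paths and to zero elsewhere makes it $\pm1$. The Schwartz–Zippel lemma gives the claim. ■

For a set $S$ of nodes, let $G_S$ be $G$ with the columns outside $S$ set to zero. Define

$$\mathsf r(S)\triangleq\min\{\operatorname{rank}G_S,\,h\},\qquad D(S)\triangleq\{\ell\in S:\ \mathsf r(S\setminus\{\ell\})<\mathsf r(S)\}.\tag{8}$$

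Let $W$ be the row space of $G_S$, and let $e_\ell$ be the standard basis vectors. If $\dim W>h$, then $D(S)$ is empty. Otherwise $D(S)=\{\ell:e_\ell\in W\}$. In both cases $|D(S)|\le h$.

The next lemma shows that a header of length $h+1$ suffices, however many tokens have been mixed into a packet.

**Lemma 3.** *Fix $G$ and the set $S$ of nodes that join a channel. Except with probability $(N+1)(h+1)/q$ over the multipliers, node $k$ outputs on that channel exactly the pairs $(\ell,u_\ell)$ with $\ell\in D(S)$.*

*Proof.* Let $V$ have columns $v_1,\dots,v_N$, and let $\Delta=\operatorname{diag}(\gamma_\ell)$. A packet with coefficient vector $a\in W$ has header $V\Delta a$ and payload $\sum_\ell a_\ell\gamma_\ell u_\ell$.

Consider a fixed subspace of dimension $d\le h+1$, with an $N\times d$ basis matrix $Y$. Let $V'$ be the first $d$ rows of $V$. By the Cauchy–Binet formula,

$$\det(V'\Delta Y)=\sum_{|I|=d}\det V'_I\,\det Y_I\prod_{\ell\in I}\gamma_\ell.$$

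Every $\det V'_I$ is a nonzero Vandermonde determinant, and some $\det Y_I$ is nonzero. The polynomial is therefore nonzero, so $V\Delta$ is injective on the subspace except with probability $(h+1)/q$.

If $\dim W>h$, apply this to an $(h+1)$-dimensional subspace of $W$. The headers then span $\mathbb F^{h+1}$, and the channel is skipped.

If $\dim W\le h$, the channel is not skipped. Apply the same fact to the $N$ spaces $W+\langle e_\ell\rangle$. Injectivity gives $\gamma_\ell\ne0$. It also shows, for $a\in W$, that $V\Delta a=v_\ell$ holds exactly when $a=e_\ell/\gamma_\ell$. Thus $\ell$ is output if and only if $e_\ell\in W$, and the payload is then $u_\ell$. ■

The central step is that the channels together convert rank into decodable tokens. A dense channel may have too many unknowns and a sparse one too few participants, but the rank must be gained somewhere between the two.

**Lemma 4.** *Fix $G$ with $\operatorname{rank}G\ge\phi\ge1$, and let $S_j$ be the set of nodes that join channel $j$. Then*

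$$\sum_{j=1}^K\mathbb E|D(S_j)|\ \ge\ \frac{\min\{\phi,g\}}{2P}.\tag{9}$$

*Proof.* Let $S$ contain each node independently with probability $\rho$, and put $f(\rho)=\mathbb E\,\mathsf r(S)$. Differentiation gives

$$f'(\rho)=\sum_{\ell}\mathbb E\big[\mathsf r(S\cup\{\ell\})-\mathsf r(S\setminus\{\ell\})\big].$$

Each bracket is zero or one and does not depend on whether $\ell\in S$. Hence $\rho f'(\rho)=\mathbb E|D(S)|$.

The truncated rank $\mathsf r$ is submodular, so each bracket is nonincreasing in $S$, and $f$ is concave. It follows that

$$f(2\rho_j)-f(\rho_j)\le\rho_jf'(\rho_j)=\mathbb E|D(S_j)|.$$

The sum in (9) is therefore at least $f(1/P)-f(\rho_K)$. Moreover, $f(\rho_K)\le N\rho_K\le1/(8P)$.

Let $\phi'=\min\{\phi,g\}$. Choose $\phi'$ independent columns of $G$ and split them into at most $h$ groups of size at most $P$. Then $\mathsf r(S)$ is at least the number of groups that $S$ meets. At rate $1/P$, a group of size $a$ is met with probability at least $1-e^{-a/P}\ge(1-e^{-1})a/P$. Thus $f(1/P)\ge(1-e^{-1})\phi'/P$. Since $\phi'\ge1$ and $1-e^{-1}-1/8>1/2$, we obtain (9). ■

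*Proof of Theorem 1.* Let $D_k$ be the union of the sets (8) over all $PK$ channels. Part (a) follows from Lemma 3, a union bound and the choice of $q$.

For (b), put $\Phi=P^{-1}\sum_p\min\{\phi_{k,p},g\}\le g$. By Lemma 2, with probability at least $1-\delta$ the matrix of every pass has rank at least $\phi_{k,p}$. Condition on such matrices. The sets (8) of the different channels are then independent, and by Lemma 4 their expected sizes sum to at least $\Phi/2$.

For the analysis only, discard each channel independently with a probability chosen to make this sum exactly $b=\Phi/2$. Let $D'$ be the union of the remaining sets. Let $p_\ell$ be the expected number of remaining sets that contain $\ell$. Then $\sum_\ell p_\ell=b$ and $p_\ell\le P\sum_j\rho_j\le1$. By independence,

$$\mathbb E|D'|\ge\sum_\ell(p_\ell-p_\ell^2/2)\ge b/2.$$

Each set has at most $h\le g$ elements and $b\le g/2$, so

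$$\mathbb E|D'|^2\le b^2+hb\le3gb/2.$$

For all $x\ge0$ we have $\min\{x,g\}\ge x-x^2/(4g)$. The conditional expectation of $\min\{|D_k|,g\}$ is therefore at least $b/2-3b/8=\Phi/16$. Multiplying by $1-\delta\ge4/5$ gives (7). ■

## 4. EXCESS-RISK PERFORMANCE

### 4.1. Performance at Every Node and Time

Introduce the gain function

$$\Gamma(T)\triangleq\max\Big\{1,\ \min\big\{N,\ T/B,\ \sqrt{HT/B}\big\}\Big\}.\tag{10}$$

**Theorem 2** (Learning curve)**.** *Let Assumptions 1–3 hold, with the graphs fixed in advance. There is an absolute constant $C$ such that Algorithm 2 satisfies, for every node $k$ and every $i\ge1$,*

$$\boxed{\ \mathrm{ER}_k(i)\le\frac{C\kappa\sigma^2}{\lambda_{\min}\,i\,\Gamma(i/\kappa)}+C\lambda_{\max}R^2\Big(\frac\kappa i\Big)^4\ }\tag{11}$$

*The messages at iteration $i$ have $O\big((M+\min\{H,i\})\,\Lambda\log N\big)$ bits, where $\Lambda=\log\big(2MN\kappa i(1+\sigma/(\lambda_{\min}R))\big)$.*

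*Proof.* See Appendix A. ■

With $H=N$, the gain is of order $\min\{i,N\}$ for fixed $\kappa$ and $B$, and $\Gamma(i/\kappa)$ equals $N$ once $i\ge\kappa BN$. With $H=\min\{M,N\}$, a message is within logarithmic factors of a single diffusion iterate. The gain is then of order $\min\{N,i,\sqrt{Mi}\}$, which is still of order $\min\{i,N\}$ whenever $M\ge\min\{i,N\}$.

The analysis does not involve a Perron vector. The weights on the new estimates in (5) have squared norm at most $1/g$ at each node separately, and no balance between the nodes is required.

**Table 1.** Guarantees for $B=1$ and fixed problem constants. Message sizes count numbers and omit constant factors.

| Strategy | Message size | Guarantee |
|---|---|---|
| Diffusion, equal weights [1, 3] | $M$ | gain of order $\sqrt i$ on a long fixed ring |
| Pull with memory [11] | $M+N$ | averaging-time bound exponential in $N$ |
| Network coding [14] | $M+N$ | all tokens after $O(N)$ rounds |
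| Algorithm 2, $H=\min\{M,N\}$ | $M\log N$ | gain $\Omega(\min\{N,i,\sqrt{Mi}\})$ |
| Algorithm 2, $H=N$ | $(M+\min\{i,N\})\log N$ | gain $\Omega(\min\{i,N\})$ |
| Any strategy | unlimited | worst-case gain $O(\min\{i,N\})$ |

### 4.2. Limits on Performance

The first limit is the usual two-point bound, applied to the samples that can reach a node.

**Theorem 3.** *For each $N$ and $B$ there is a sequence of graphs satisfying Assumption 3, and a node $k$, with the following property. For every strategy, even with unlimited messages, and every $i\ge1$, some problem satisfying Assumptions 1–2 has*

$$\mathrm{ER}_k(i)\ge\min\Big\{\frac{\lambda_{\min}R^2}8,\ \frac{\sigma^2}{32\,\lambda_{\min}\,i\min\{N,1+i/B\}}\Big\}.\tag{12}$$

*Proof.* Assume $\sigma>0$. Activate the links of a bidirectional path only in rounds divisible by $B$, and let $k$ be an end of the path. Its estimate depends on at most $n=i\min\{N,1+i/B\}$ samples.

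Take $Q(w,x)=\frac{\lambda_{\min}}2\|w-x\|^2$. Let the first coordinate of $\boldsymbol x$ be Gaussian with mean $\pm\theta$ and variance $\sigma^2/\lambda_{\min}^2$, and let the other coordinates be zero. Choose $\theta=\min\{R,\sigma/(2\lambda_{\min}\sqrt n)\}$.

The two laws of the available samples have relative entropy at most $1/2$, hence total variation distance at most $1/2$. Under one of them, the sign of the first coordinate of the estimate is wrong with probability at least $1/4$. A wrong sign costs at least $\lambda_{\min}\theta^2/2$. ■

For $H=N$, the noise terms in (11) and (12) differ by a factor $O(\kappa^2)$, uniformly in $i$, $N$ and $B$. The second limit concerns the code.

**Theorem 4** (The logarithm is necessary)**.** *There are absolute constants $C$ and $N_0$ such that the following holds for $N\ge N_0$. Let the tokens be independent uniform strings of $\nu\ge2\log_2N$ bits. Consider any randomized protocol that broadcasts $\beta\ge\nu$ bits per node and round and outputs at most one value per label. There are a sequence of graphs (not required to satisfy Assumption 3), a window and a node $k$ for which the expected number of tokens that $k$ outputs correctly is at most*

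$$\frac{C\beta}{\nu\log N}\,\phi_k.\tag{13}$$

*Proof.* See Appendix B. ■

Delivering a constant fraction of $\phi_k$ on all sequences thus requires $\beta=\Omega(\nu\log N)$. Theorem 1 matches this whenever the token is at least as long as the header.

## 5. CONCLUSION

On changing directed networks, identically distributed data allow every learner a gain proportional to the elapsed time, up to the network size. This is the best order that connectivity can guarantee, and it needs no acknowledgements or out-degrees.

The result has limits. The links must not react to the nodes' coins or data. A node stores more than under diffusion: one accumulator per remaining round of the pass and a basis for decoding, or $O(\tau+h)$ packets per channel. We have not determined the best gain for header budgets far below $\min\{i,N\}$, nor the best dependence on $\kappa$. Particular well-connected networks may also permit a gain above the worst-case value.

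## A. PROOF OF THEOREM 2

As in [1, Theorem 1], we track the largest mean-square error over the nodes. Write $\tilde{\boldsymbol w}_\ell=w^o-\boldsymbol w_\ell$. At all times $\|\tilde{\boldsymbol w}_\ell\|\le2R$.

*Adaptation.* Consider a phase of epoch $m$ and condition on the iterates at its start. Let $\bar{\boldsymbol\psi}_\ell=\boldsymbol w_\ell-\mu\nabla J(\boldsymbol w_\ell)$. Since $\mu\le1/\lambda_{\max}$, Assumptions 1–2 give

$$\|\bar{\boldsymbol\psi}_\ell-w^o\|\le(1-1/\kappa)\|\tilde{\boldsymbol w}_\ell\|,\qquad\mathbb E\|\boldsymbol\psi_\ell-\bar{\boldsymbol\psi}_\ell\|^2\le\frac{\mu^2}T\big(\alpha\|\tilde{\boldsymbol w}_\ell\|^2+\sigma^2\big).\tag{14}$$

Because $1+\alpha/\lambda_{\min}^2\le\kappa$, we also have

$$(1-1/\kappa)^2+\mu^2\alpha\le1-1/\kappa.\tag{15}$$

*Quantization.* These bounds imply $\mathbb E\|\boldsymbol\psi_\ell\|^2\le10R^2+2\mu^2\sigma^2$. The inequality $(x-U)_+\le x^2/(4U)$ then shows that $\Pi_U$ shifts the mean of $\boldsymbol\psi_\ell$ by at most $\varepsilon$. The projection is nonexpansive, so it does not increase the variance. Rounding moves a point by at most $\varepsilon$. Hence

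$$\hat{\boldsymbol\psi}_\ell=\bar{\boldsymbol\psi}_\ell+\boldsymbol\xi_\ell+\boldsymbol\zeta_\ell,\qquad\|\boldsymbol\zeta_\ell\|\le2\varepsilon,$$

where the $\boldsymbol\xi_\ell$ are conditionally independent, have zero mean and obey the variance bound in (14).

*Aggregation.* Let $D=D_k\cup\{k\}$, with $D_k$ from Theorem 1. If nothing is sent, let $D=\{k\}$. Set $a_\ell=1/\max\{|D|,g\}$ for $\ell\in D$ and $a_\ell=0$ otherwise. Then

$$s\triangleq\sum_\ell a_\ell=\frac{\min\{|D|,g\}}g,\qquad\sum_\ell a_\ell^2\le\frac sg.$$

These weights are independent of the samples and of the current iterates. Lemma 1 gives $\phi_{k,p}\ge g$ in every pass, so (7) yields $\bar s\triangleq\mathbb Es\ge1/20$. If nothing is sent, then $s=1$.

Define $\boldsymbol z=(1-s)\boldsymbol w_k+\sum_\ell a_\ell(\bar{\boldsymbol\psi}_\ell+\boldsymbol\xi_\ell)$. Given the weights and the iterates, convexity and (14)–(15) show that

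$$\mathbb E\|\boldsymbol z-w^o\|^2\le(1-s)\|\tilde{\boldsymbol w}_k\|^2+\Big(1-\frac1\kappa\Big)\sum_\ell a_\ell\|\tilde{\boldsymbol w}_\ell\|^2+\frac{s\mu^2\sigma^2}{gT}.\tag{16}$$

When decoding is correct, the new iterate is within $2\varepsilon$ of $\Pi_R\boldsymbol z$. Both points lie in the ball of radius $R$, so their squared errors differ by at most $8R\varepsilon$. Incorrect decoding contributes at most $4R^2\delta$ in expectation. The two terms sum to $\eta=R^232^{-m}/L$.

Let $e$ and $e^+$ be the values of $\max_\ell\mathbb E\|\tilde{\boldsymbol w}_\ell\|^2$ before and after the phase, and put $v=\kappa\mu^2\sigma^2/(gT)$. Averaging (16), the new mean-square error of node $k$ is at most

$$(1-\bar s/\kappa)\,e+(\bar s/\kappa)\,v+\eta.$$

This holds for every $k$, with $\bar s\in[1/20,1]$. Therefore

$$(e^+-v)_+\le\Big(1-\frac1{20\kappa}\Big)(e-v)_++\eta.\tag{17}$$

*Epochs.* Let $E_m$ be the value of $e$ at the start of epoch $m$, so that $E_0\le R^2$. By construction $g\ge\Gamma(2^m)/2$, and thus

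$$v\le v_m\triangleq\frac{2\sigma^2}{\kappa\lambda_{\min}^2\,2^m\,\Gamma(2^m)}.$$

Since $(1-1/(20\kappa))^L\le e^{-3}<1/16$, applying (17) $L$ times gives

$$E_{m+1}\le v_m+E_m/16+R^232^{-m}.$$

The function $\Gamma(T)$ is nondecreasing and $\Gamma(T)/T$ is nonincreasing, so $v_{m-1}\le4v_m$. Summing the geometric series,

$$E_{m+1}\le\tfrac43v_m+3R^216^{-m}.\tag{18}$$

Epoch $m$ ends at iteration $2L(2^{m+1}-1)$. If it is the last epoch completed by iteration $i$, then $2^m>i/(8L)\ge i/(488\kappa)$. Now (11) follows from (18), from $\mathrm{ER}_k(i)\le\frac{\lambda_{\max}}2E_{m+1}$ and from $\lambda_{\max}\le\kappa\lambda_{\min}$. If no epoch is complete, then $i<122\kappa$ and $\mathrm{ER}_k(i)\le\lambda_{\max}R^2/2$, which the second term of (11) covers.

*Message length.* A token has $O(M\log(U\sqrt M/\varepsilon))=O(M\Lambda)$ bits. In addition, $h\le\min\{H,i\}$ and $\log q=O(\Lambda)$. Theorem 1 gives the stated length. ■

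## B. PROOF OF THEOREM 4

*The networks.* Let $t=\lfloor(N/4)^{1/4}\rfloor$ and $n=t^2$. Choose a receiver $k$, a set of $n$ relays, and a set $\Omega$ of $n+n^2$ further nodes. This is possible because $(n+1)^2\le N$.

For an integer $s\in[t,n]$, draw uniformly at random disjoint subsets of $\Omega$: a set of $n$ hubs, and private sets $A_1,\dots,A_n$ of size $s$. In round 1, relay $j$ hears $A_j$ and a uniformly chosen set of $n-s$ hubs. In rounds $2,\dots,t+1$, the receiver hears all the relays. There are no other links. Each relay could forward $t$ of its private tokens, so $\phi_k\ge nt$.

*Choice of $s$.* Let $Z_j$ be the $t\beta$ bits that the receiver hears from relay $j$. Let $Y$ comprise all coins of the protocol and all tokens outside $\Omega$. Order the nodes heard by relay $j$ at random, with $A_j$ in the first $s$ positions, and call the ordering $\pi$.

Whatever $s$ is, $\pi$ is a uniform sequence of $n$ distinct elements of $\Omega$. Moreover, $Z_j$ is a fixed function of $\pi$, the tokens $u_{\pi(1)},\dots,u_{\pi(n)}$ and $Y$. The mutual informations (in bits)

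$$c_j(a)\triangleq I\big(u_{\pi(a)};Z_j\mid u_{\pi(a+1)},\dots,u_{\pi(n)},\pi,Y\big),\qquad a=1,\dots,n,$$

therefore do not depend on $s$. The chain rule gives $\sum_ac_j(a)\le t\beta$. Since $\sum_{a=t}^n1/a\ge\ln t$, there is an $s\in[t,n]$ with

$$s\sum_{j=1}^nc_j(s)\le\frac{nt\beta}{\ln t}.\tag{19}$$

Fix this $s$.

*Decoding a private token.* Reveal to the receiver the graphs, $\pi$, $Y$ and all tokens outside $A_j$. Together with $Z_j$, these determine its whole view. Given $\pi$ and $Y$, the graphs and the tokens not heard by relay $j$ are independent of $Z_j$ and of the tokens that it hears. Hence the information that all these data carry about $u_{\pi(s)}$ is exactly $c_j(s)$.

Let $p_j$ be the probability that the receiver outputs this token correctly. A guess independent of the token succeeds with probability $2^{-\nu}$. If $p_j\ge2^{-\nu/2}$, the data-processing inequality gives

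$$c_j(s)\ge p_j\log_2(p_j2^\nu)-p_j\log_2e\ge p_j\nu/4,$$

where we used $\nu\ge6$. In every case, therefore, $p_j\le2^{-\nu/2}+4c_j(s)/\nu$.

*Counting.* The label $\pi(s)$ is uniform in $A_j$, so the expected number of correct outputs in $A_j$ is $sp_j$. The receiver, relays and hubs hold $1+2n$ tokens. Every remaining token is independent of the receiver's view. By (19), the expected total number of correct outputs is at most

$$1+2n+N2^{-\nu/2}+\frac{4nt\beta}{\nu\ln t}\ \le\ \frac{8nt\beta}{\nu\ln t}.$$

Some fixed sequence of graphs does no better than this average. Since $\phi_k\ge nt$ and $\ln t$ is of order $\log N$, (13) follows. ■
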